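\documentclass{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathbf{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Residuals from Black-Box Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

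\begin{document}
\maketitle

\begin{abstract}
Many statistical procedures, including conditional independence tests, use a regression only through its residuals. Kalemaj, Kasiviswanathan and Ramdas (2023) privatize such a test by adding Laplace noise record by record, and ask which fitting procedures have residuals of constant sensitivity. We show that no such restriction is needed. Given any fitting procedure whose error has the usual exponential tail, we release all $n$ residuals under pure $\eps$-differential privacy, with noise $O(1/\eps)$ per record and with the \emph{non-private} rate of estimation, for every $\eps\le 1$. This holds even for models that cannot be learned privately. We also answer the question about sensitivity. Every such procedure can be converted into one of constant $\ell_2$-sensitivity at no loss in rate, whereas at constant $\ell_1$-sensitivity the best mean squared error for kernel regression is $\Theta(1/\log n)$. As an application, conditional independence can be tested from residuals that separate data holders publish once, under the same product rate condition as without privacy. Our algorithms are not computationally efficient.
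\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to adjust a variable $X$ for covariates $Z$ is to estimate $f(z)=\E[X\mid Z=z]$ and pass to the residuals $x_i-\hat f(z_i)$. For example, the generalized covariance measure (GCM) of Shah and Peters~\cite{SP20} tests the conditional independence (CI) hypothesis $X\indep Y\mid Z$ by correlating the residuals of $X$ with those of $Y$. Much of its appeal is that the analyst may use any regression method that is accurate enough.

Under differential privacy (DP)~\cite{DMNS06}, this freedom appears to be lost. If $f$ were public, each residual would depend on a single record, and noise of size $O(1/\eps)$ would suffice to publish all of them. We call this the \emph{oracle release}. When $f$ is estimated, one record can move all $n$ residuals. Learning $f$ privately first does not solve the problem: it slows the rate of estimation when $\eps$ is small, and it is impossible even for threshold functions on the line~\cite{ALMM19}.

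Kalemaj, Kasiviswanathan and Ramdas~\cite{KKR23} obtained a private GCM test by adding Laplace noise to each product of residuals. Their guarantees need a fit that is accurate and whose residual vector has constant $\ell_1$-sensitivity, and they ask which fitting procedures have the latter property. Their example is kernel ridge regression. Its sensitivity bound is constant only if the ridge parameter stays bounded away from zero, in which case the fit is in general inconsistent. The underlying question is therefore open: \emph{can the residuals of an accurate regression be released about as well as if the regression function were public?}

\paragraph{Our Contributions.} We show that they can. Consider a fitting procedure that, on $n/4$ records, has mean squared error at most $(r+Kt)/n$ with probability $1-e^{-t}$, for all $t>0$. Bounds of this form, with $K$ an absolute constant, are the standard guarantee for bounded regression. We assume nothing about the stability or the form of the procedure.

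Our main result (Theorem~\ref{thm:main}) is an $\eps$-DP algorithm that calls the procedure as a black box and outputs a vector
\[
R=\text{true residuals}+\text{noise}+e,\qquad \tfrac1n\,\E\|e\|_2^2=O\Big(\frac{r+K}{n}\Big).
\]
Given the data, the noise has independent centered coordinates of size $O(\sqrt K/\eps)$. The bound on $e$ is the non-private rate. It contains no logarithmic factor and \emph{does not depend on $\eps$}. The algorithm is private whether or not the procedure is accurate. The noise is of optimal order in $\eps$ for fixed $K$, and in $K$ for fixed $\eps$, so the tail condition cannot be dropped (Theorem~\ref{thm:optimal}). The result covers every class of finite fat-shattering dimension. It also applies to any bounded quantity computed per record from a fitted model, such as a propensity score or a pseudo-outcome.

Next (Section~\ref{sec:sens}), we address the question of~\cite{KKR23} as it was posed. The answer depends on the norm. Every procedure as above can be converted into a deterministic one with worst-case $\ell_2$-sensitivity $O(\sqrt K)$ and the same rate. In contrast, in the kernel model of~\cite{KKR23}, every procedure with $\ell_1$-sensitivity $\Delta\ge1$ has mean squared error $\Omega(1/(\Delta^2\log n))$, and this is tight for constant $\Delta\geq 8$. Thus our main result is out of reach of the Laplace mechanism, whatever fit it is applied to.

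Finally (Section~\ref{sec:ci}), we return to CI testing. The holder of $(X,Z)$ and the holder of $(Y,Z)$ each publish residuals once, without interacting. Anyone can then test $X\indep Y\mid Z$ without seeing $Z$. The test has uniformly asymptotic level when the product of the two mean squared errors is $o(1/n)$, which is the rate required by the non-private GCM.

These results concern statistical cost only. Our algorithms call the fitting procedure exponentially many times, and we have not optimized constants.

\subsection{Related Work}

\paragraph{Private Residuals and Nuisance Functions.} The closest work is~\cite{KKR23}, which builds on the sensitivity analysis of kernel ridge regression by Kusner et al.~\cite{KSSW16}. Lebeda et al.~\cite{LEBJ25} use black-box regressions to release a single treatment effect, and Kormos and van der Vaart~\cite{KV26} study private inference for doubly robust parameters. The usual black-box technique is to average models fitted on $N$ disjoint folds~\cite{NRS07,LEBJ25}. For the vector of residuals, this contributes order $n/N$ to the $\ell_1$-sensitivity and $\sqrt n/N$ to the $\ell_2$-sensitivity. Constant noise then limits each model to $O(1)$ or $O(\sqrt n)$ training records, respectively. Our models are trained on $n/4$ records.

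\paragraph{Private Prediction and Stability.} Releasing predictions in place of a model was studied in~\cite{DF18,BTT18}, for query points that need no protection. Naor et al.~\cite{NNSY23} also protect the queries. They treat realizable classification under approximate DP, with a sample size quadratic in the VC dimension, and a user's own prediction is hidden from the adversary. Here all outputs are public and privacy is pure. Soloff et al.~\cite{SBW24} show that bagging makes any algorithm stable on average over the deleted record, and Chakraborty et al.~\cite{CLB26} determine the cost of worst-case and average-case stability in several estimation problems. Theorem~\ref{thm:l2} is a black-box guarantee of the worst-case kind.

\paragraph{Lipschitz Extensions.} Optimizing over deleted records is a known way to reduce the sensitivity of a real-valued function~\cite{RS16,CD20,FDY22,LRSS25}. Steinke and Steinke~\cite{SS25} combine it with covering designs, as we do. Borgs et al.~\cite{BCSZ18} extend a private algorithm by extending its density separately at each output. We use all of these ideas. What is new is a penalized hierarchy of covering designs for which the extended log-density differs from that of the oracle by a function with a small \emph{gradient}. Functional inequalities then turn this into a dimension-free bound on the whole output vector.

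\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\KL$ for relative entropy, and $W_1,W_2$ for Wasserstein distances. The letter $C$ denotes absolute constants. Throughout, $n\ge 8$, $m=\lfloor n/4\rfloor$ and $\eps\in(0,1]$. All maps are measurable, and function classes are countable or otherwise suitably measurable.

\subsection{Background on Differential Privacy}

A dataset is a tuple $\cD=(w_1,\dots,w_n)$ of records from a set $\cW$. Two datasets are neighbors if one is obtained from the other by replacing one record, covariates included. An algorithm is \emph{$\eps$-DP} if the probability of each event changes by a factor of at most $e^\eps$ between neighbors~\cite{DMNS06}. The \emph{$\ell_p$-sensitivity} of a map $\vartheta\colon\cW^n\to\R^n$ is the supremum of $\|\vartheta(\cD)-\vartheta(\cD')\|_p$ over neighbors.

\begin{lemma}[Exponential Mechanism~\cite{MT07}]\label{lem:em}
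Let $\varphi_\cD$ be bounded functions on $[-1,1]^n$ such that $|\varphi_\cD(u)-\varphi_{\cD'}(u)|\le\Delta$ for all $u$ and all neighbors $\cD,\cD'$. Sampling from the density proportional to $e^{\lambda\varphi_\cD}$ is $2\lambda\Delta$-DP.
\end{lemma}

\subsection{Fitting Procedures}

A \emph{score} is a function $s\colon\cW\to[-1,1]$, and we write $\bs=(s(w_1),\dots,s(w_n))$. A \emph{fitting procedure} $\cF$ maps $m$ records to a score $\hat s$. We take $\cF$ to be deterministic; for a randomized procedure, the proofs apply after conditioning on its random seeds.

In regression, $w=(x,z)$ with $|x|\le1$ and $z$ arbitrary. The target is the \emph{residual score} $s(x,z)=(x-f(z))/2$, and a regression estimate $\hat f$ with values in $[-1,1]$ gives $\hat s(x,z)=(x-\hat f(z))/2$.

\begin{definition}[Good fit]\label{def:fit}
Let $r\ge0$ and $K\ge1$. We say that $\cF$ is an \emph{$(r,K)$-fit} for $s$ under $P$ if its output on $m$ independent records from $P$ satisfies
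\[
\Pr\Big[\|\hat s-s\|_{L^2(P)}^2>\frac{r+Kt}{n}\Big]\le e^{-t}\qquad\text{for all }t>0.
\]
\end{definition}

For example, least squares over a class of $[-1,1]$-valued functions containing $f$ satisfies this with $K\le C$, and with $r/n$ of the order of the fixed point of the local Rademacher complexity~\cite{BBM05}. Only out-of-sample error enters the definition, so $\cF$ is allowed to interpolate its training data.

\section{Private Release of Residuals}\label{sec:release}

This section gives our main algorithm. Proofs are deferred to Appendix~\ref{app:release}.

\paragraph{The Oracle Release.} For $\lambda\in(0,1/2]$ and $v\in[-1,1]$, consider the density
\[
q_v(u)=\frac{1+\lambda uv}{2},\qquad u\in[-1,1].
\]
It has mean $\lambda v/3$ and second moment $1/3$. This is a continuous form of the unbiased randomized response used in local privacy~\cite{DJW18}. An oracle that knows $s$ draws $U_i^\circ\sim q_{s(w_i)}$ independently and publishes $R^\circ=3U^\circ/\lambda$. Thus $\E[R^\circ\mid\cD]=\bs$. The density of $U^\circ$ is proportional to $e^{\lambda\ell(u,\bs)}$, where
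\[
\ell(u,v)=\frac1\lambda\sum_{i=1}^n\ln(1+\lambda u_iv_i),\qquad u,v\in[-1,1]^n .
\]
For $\lambda=0$ we set $\ell(u,v)=\ip uv$. Our plan is to estimate the \emph{number} $\ell(u,\bs)$ with constant sensitivity, separately for each $u$, and to sample from the resulting density.

\paragraph{Candidate Fits.} We use a family of candidates $c$, each with a level $k(c)$, a support $B(c)\subseteq[n]$ and a vector $v^c\in[-1,1]^n$. Levels and supports are fixed before seeing the data.

For each $k\in[m]$, partition $[n]$ into $4k$ blocks of size at most $\lceil n/(4k)\rceil\le n/(2k)$. Every choice of $k$ of these blocks defines a candidate $c$ of level $k$. At least $n/2$ indices lie outside the chosen blocks. Among them, fix disjoint sets $B_1,B_2$ of size $m$, let $B(c)=B_1\cup B_2$, and put
\begin{equation}\label{eq:cand}
v^c_i=\begin{cases}\cF(\cD_{B_1})(w_i)&\text{if } i\notin B_1,\\ \cF(\cD_{B_2})(w_i)&\text{if } i\in B_1.\end{cases}
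\end{equation}
We add a \emph{null candidate} with level $m+1$, empty support and vector $0$. The family has three properties.
\begin{enumerate}
\item[(P1)] There are at most $16^k$ candidates of level $k$.
\item[(P2)] For every $J\subseteq[n]$, some candidate has $B(c)\cap J=\emptyset$ and $k(c)\le|J|+1$.
\item[(P3)] If $i\notin B(c)$, then replacing $w_i$ changes only the $i$th coordinate of $v^c$.
\end{enumerate}
For (P2), cover $J$ by $k=\max(|J|,1)$ blocks of level $k$ if $|J|\le m$, and use the null candidate otherwise.

\begin{definition}[Stabilized log-likelihood]\label{def:phi}
With $a=6\sqrt K$, let
\[
\varphi_\cD(u)=\min_{J\subseteq[n]}\ \ \max_{c\,:\,B(c)\cap J=\emptyset}\ \Big\{\ell(u,v^c)-10a\,k(c)+20a\,|J|\Big\}.
\]
\end{definition}

One player pays to exclude records from training, and the other pays to choose a fit that uses none of them. The first player makes the value insensitive to any single record. The prices ensure that, on typical data, neither player gains by moving to high levels.

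\begin{algorithm}[h]
\caption{Private Residual Release}\label{alg:release}
\begin{algorithmic}[1]
\State \textbf{Input:} Dataset $\cD$, privacy parameter $\eps\in(0,1]$, fitting procedure $\cF$, tail parameter $K\ge1$.
\State $a\gets6\sqrt K$ and $\lambda\gets\eps/(60a)$.
\State Compute the candidate vectors $v^c$. \Comment{See \eqref{eq:cand}}
\State Sample $U\in[-1,1]^n$ from the density proportional to $\exp(\lambda\varphi_\cD(u))$. \Comment{Definition~\ref{def:phi}}
\State Output $R=3U/\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and Accuracy of the Release]\label{thm:main}
Algorithm~\ref{alg:release} is $\eps$-DP for every fitting procedure $\cF$. Suppose that the records are drawn i.i.d.\ from $P$ and that $\cF$ is an $(r,K)$-fit for $s$ under $P$. Then, conditionally on $\cD$, the output $R$ can be coupled with the oracle release $R^\circ$ so that
\[
\E\|R-R^\circ\|^2\le C(r+K).
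\]
All coordinates of $R$ and $R^\circ$ are bounded by $3/\lambda=O(\sqrt K/\eps)$.
\end{theorem}

The algorithm does not need to know $r$. To see why $\eps$ is absent from the bound, note that the log-likelihood ratio of $U$ to $U^\circ$ is $\lambda(\varphi_\cD(u)-\ell(u,\bs))$, up to a constant. Its gradient has norm $O(\lambda\|v^c-\bs\|)$, where $c$ is the candidate chosen at $u$. We show that $c$ typically has level $O(1+r/K)$, and hence squared error $O(r+K)$. The logarithmic Sobolev and transportation inequalities then put $U$ within squared distance $O(\lambda^2(r+K))$ of $U^\circ$. Rescaling by $3/\lambda$ cancels $\lambda$.

\paragraph{General Regression Models.} A good fit exists under a bound on covering numbers alone.

\begin{corollary}\label{cor:class}
Let $\cH$ be a class of $[-1,1]$-valued functions. Suppose that on every $m$ points, $\cH$ has a $\gamma$-cover in the maximum norm of size at most $e^H$. There is an $\eps$-DP release, with coordinates bounded by $C/\eps$, such that for every distribution of $(X,Z)$ with $|X|\le1$ and $f\in\cH$,
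\[
\tfrac1n\,\E\|R-R^\circ\|^2\le C\Big(\gamma^2+\frac{H+1}{n}\Big).
\]
\end{corollary}

For H\"older balls of smoothness $\beta$ on $[0,1]^d$, this is the minimax rate $n^{-2\beta/(2\beta+d)}$, with no assumption on the distribution of $Z$. For thresholds and for monotone functions on $\R$, which are not privately learnable, it is $O(\log n/n)$ and $O((\log n/n)^{2/3})$. If $\cH$ has finite fat-shattering dimension at every scale, then $H=O(\log^2n)$ for each fixed $\gamma$~\cite{ABCH97}, so the error tends to zero.

\paragraph{Discussion on Optimality.} Define the \emph{squared bias} of a release as $\E\|\E[R\mid\cD]-\bs\|^2$. By Jensen's inequality, it is at most $\E\|R-R^\circ\|^2$. Since $\E[R\mid\cD]$ is itself an estimator of $\bs$, no release can have error below the non-private minimax risk. The next result concerns the size of the noise.

\begin{theorem}[Lower Bound on the Noise]\label{thm:optimal}
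Let $1\le K\le n$. There are a family of distributions of $(X,Z)$ and a procedure that is a $(0,K)$-fit for the residual score under each of them, with the following property. Every $\eps$-DP release with squared bias at most $n/200$ on the whole family satisfies, for some member of it,
\[
\tfrac1n\,\E\|R\|^2\ge\tfrac1{1200}\max\{\eps^{-2},K\}.
\]
\end{theorem}

\section{Residuals of Constant Sensitivity}\label{sec:sens}

We now turn to the question of~\cite{KKR23}. Proofs are deferred to Appendix~\ref{app:sens}.

\paragraph{Sensitivity in $\ell_2$.} Take $\lambda=0$ in Definition~\ref{def:phi}, and extract the linear part of $\varphi_\cD$:
\begin{equation}\label{eq:theta}
\vartheta(\cD)=3\,\E_u[u\,\varphi_\cD(u)],\qquad u\text{ uniform on }[-1,1]^n.
\end{equation}

\begin{theorem}[Constant $\ell_2$-Sensitivity]\label{thm:l2}
For every fitting procedure $\cF$, the map \eqref{eq:theta} has $\ell_2$-sensitivity at most $240\sqrt K$. If $\cF$ is an $(r,K)$-fit for $s$ under $P$ and $\cD\sim P^n$, then $\E\|\vartheta(\cD)-\bs\|^2\le C(r+K)$.
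\end{theorem}

Under approximate DP, one can therefore add independent Gaussian noise to $\vartheta(\cD)$, with a variance that does not grow with $n$ when $K$ is constant.

\paragraph{Sensitivity in $\ell_1$.} Consider regression with a kernel whose feature map is bounded by $1$, as in~\cite{KKR23,KSSW16}. We identify $Z$ with its feature vector. So $Z$ lies in the unit ball of $\ell_2(\mathbb N)$, $|X|\le1$, and $f(z)=\ip\beta z$ with $\|\beta\|\le1$. The \emph{risk} of a map $\vartheta$ from datasets to $\R^n$ is the supremum over this model of
\[
\frac1n\,\E\sum_{i=1}^n\big(\vartheta_i(\cD)-(x_i-f(z_i))\big)^2 .
\]

\begin{theorem}[The Price of $\ell_1$-Sensitivity]\label{thm:l1}
In the kernel model, every map of $\ell_1$-sensitivity at most $\Delta$ has risk at least
\[
\frac{1}{256(\Delta+2)^2\ln n+192}.
\]
Conversely, some map of $\ell_1$-sensitivity at most $8$ has risk at most $C/\ln n$.
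\end{theorem}

In this model least squares is an $(O(\sqrt n),O(1))$-fit. With noise $O(1/\eps)$ per record, Algorithm~\ref{alg:release} thus has mean squared error $O(n^{-1/2})$, while the Laplace mechanism cannot improve on order $1/\log n$. The lower bound uses only linear regression with $O((\Delta+2)^2\log n)$ covariates, and it holds even if the covariates are public.

\section{Testing Conditional Independence from Released Residuals}\label{sec:ci}

Let $|X|,|Y|\le1$, and write $\chi=X-\E[X\mid Z]$ and $\xi=Y-\E[Y\mid Z]$. The signal detected by the GCM is $\rho=\E[\chi\xi]$. Let $I=I(X;Y\mid Z)$ be the conditional mutual information. Under the null hypothesis, $\rho=I=0$. Proofs are deferred to Appendix~\ref{app:ci}.

\begin{algorithm}[h]
\caption{GCM Test on Released Residuals}\label{alg:test}
\begin{algorithmic}[1]
\State \textbf{Input:} Records $(x_i,y_i,z_i)_{i\le n}$, parameters $\eps$ and $K$, fitting procedures $\cF_X$ and $\cF_Y$.
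\State Publish $R^X$, the output of Algorithm~\ref{alg:release} on $(x_i,z_i)_{i\le n}$ with $\cF_X$.
\State Independently publish $R^Y$, its output on $(y_i,z_i)_{i\le n}$ with $\cF_Y$.
\State $T\gets\lambda^2\ip{R^X}{R^Y}/(3\sqrt n)$.
\State Output the p-value $2(1-\Phi(|T|))$, where $\Phi$ is the standard Gaussian CDF.
\end{algorithmic}
\end{algorithm}

Each release is $\eps$-DP, so the pair is $2\eps$-DP. With more than two variables, one release per variable supports the tests for all pairs. No variance has to be estimated.

\begin{theorem}[Gaussian Approximation]\label{thm:ci}
Suppose that the records are i.i.d., that $\cF_X$ is an $(r_X,K)$-fit for $\chi/2$, and that $\cF_Y$ is an $(r_Y,K)$-fit for $\xi/2$. Let $A_X=(r_X+K)/n$, $A_Y=(r_Y+K)/n$ and $\mu=\lambda^2\rho/12$. The $W_1$ distance between the law of $T-\sqrt n\mu$ and $\cN(0,1)$ is at most
\[
C\Big(\frac1{\sqrt n}+\mu^2+\lambda^2\sqrt{nA_XA_Y}+\lambda\sqrt{A_X+A_Y}\,\big(1+\lambda\sqrt{n\min(I,1)}\big)\Big).
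\]
\end{theorem}

\begin{corollary}[Type-I Error Control and Power]\label{cor:ci}
Fix $K$, let $\eps$ depend on $n$, and consider distributions for which $A_XA_Y=o(1/n)$ uniformly.
\begin{enumerate}
\item Uniformly over the null distributions among them, $T$ converges to $\cN(0,1)$.
\item For fixed $\eps$ and $\rho_0>0$, the power tends to $1$ uniformly over those with $|\rho|\ge\rho_0$.
\item Along a sequence with $I=O(\rho^2)$, the power tends to $1$ if $\sqrt n\,\eps^2|\rho|\to\infty$. If instead $\sqrt n\mu\to b\in\R$, then $T$ converges to $\cN(b,1)$.
\end{enumerate}
\end{corollary}

\paragraph{Discussion on Power.} The limit in Item 3 is the one obtained from two oracle releases. Relative to the non-private GCM, it corresponds to $O(\eps^{-4})$ times more data, because both variables are published record by record. The factor in~\cite{KKR23} is $O(\eps^{-2})$, for a single curator who holds all the variables. If such a curator publishes only the p-value, then running Algorithm~\ref{alg:test} with privacy parameter $1$ on a random subsample of size $\Theta(\eps n)$ is $\eps$-DP~\cite{BBG18}, and the factor becomes $O(\eps^{-1})$.

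\section{Concluding Remarks}

Privacy forces noise into each published residual. We have shown that it need not slow the regression behind them, even when the fitted model itself could never be published. The obstacle in earlier work lies in $\ell_1$-sensitivity, which Theorems~\ref{thm:main} and~\ref{thm:l1} separate from pure differential privacy.

The main open problem is computational. It would be valuable to obtain Theorem~\ref{thm:main} in polynomial time, at least for convex least squares. We also leave open the joint dependence of the noise variance on $K$ and $\eps$, for which we prove the bounds $\Omega(\max\{K,\eps^{-2}\})$ and $O(K\eps^{-2})$.

\appendix

\section{Proofs of Section~\ref{sec:release}}\label{app:release}

\subsection{Auxiliary Lemmas}

We use two standard facts. The first is the entropy inequality
\begin{equation}\label{eq:dv}
\E_QG\le\KL(Q\|Q_0)+\ln\E_{Q_0}e^G .
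\end{equation}
Second, let $G$ be a sum of independent centered variables, the $i$th lying in an interval of length $2b_i$. Hoeffding's lemma gives $\E e^{tG}\le e^{t^2\|b\|^2/2}$. Averaging over $t\sim\cN(0,1/(2\|b\|^2))$ yields
\begin{equation}\label{eq:subg}
\E\exp\big(G^2/(4\|b\|^2)\big)\le\sqrt2 .
\end{equation}
Here and below, $0/0=0$.

\begin{lemma}\label{lem:transport}
Let $Q^\circ$ be a product of continuous densities on $[-1,1]$, each at least $1/4$. Let $Q$ have density proportional to $e^S$ with respect to $Q^\circ$, where $S$ is Lipschitz. Then
\[
\KL(Q\|Q^\circ)\le2\,\E_Q\|\nabla S\|^2\qquad\text{and}\qquad W_2^2(Q,Q^\circ)\le8\,\KL(Q\|Q^\circ).
\]
\end{lemma}
\begin{proof}
Let $\nu^\circ$ be the standard Gaussian measure on $\R^n$, and let $\psi$ be the coordinatewise increasing map that transports it to $Q^\circ$. This is a diffeomorphism onto $(-1,1)^n$, and each coordinate has derivative at most $4/\sqrt{2\pi}\le2$. The measure $Q$ is the image under $\psi$ of $\nu\propto e^{S\circ\psi}\nu^\circ$. By the Gaussian logarithmic Sobolev inequality~\cite{Gro75},
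\[
\KL(Q\|Q^\circ)=\KL(\nu\|\nu^\circ)\le\tfrac12\E_\nu\|\nabla(S\circ\psi)\|^2\le2\,\E_Q\|\nabla S\|^2 .
\]
Talagrand's inequality~\cite{Tal96} states that $W_2^2(\nu,\nu^\circ)\le2\KL(\nu\|\nu^\circ)$. Applying $\psi$ multiplies squared distances by at most $4$.
\end{proof}

The next lemma is a form of the information bound of Russo and Zou~\cite{RZ16}.

\begin{lemma}\label{lem:decouple}
Let $Q,Q_0$ be probability measures and let $e,\eta$ be random vectors in $\R^n$. Suppose that under $Q_0$, conditionally on a $\sigma$-field that determines $e$, the coordinates of $\eta$ are independent and centered, and each lies in an interval of length $2$. Then
\[
\E_Q|\ip e\eta|\le\big(\E_Q\|e\|^2\big)^{1/2}\big(4\KL(Q\|Q_0)+2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dv} and \eqref{eq:subg}, $\E_Q[\ip e\eta^2/\|e\|^2]\le4\KL(Q\|Q_0)+4\ln\sqrt2$. Now apply Cauchy--Schwarz.
\end{proof}

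\subsection{Proof of Theorem~\ref{thm:main}}

The next three lemmas hold for all $0\le\lambda\le1/(60a)$. The case $\lambda=0$ is needed for Theorem~\ref{thm:l2}.

\begin{lemma}[Sensitivity]\label{lem:sens}
For all neighbors $\cD,\cD'$ and all $u$, we have $|\varphi_\cD(u)-\varphi_{\cD'}(u)|\le23a$.
\end{lemma}
\begin{proof}
Suppose that the datasets differ in record $i$, and let $J$ attain the minimum for $\cD$. Use $J\cup\{i\}$ for $\cD'$, which increases the last term in Definition~\ref{def:phi} by at most $20a$. Any candidate whose support avoids $J\cup\{i\}$ also avoids $J$. By (P3), its value $\ell(u,v^c)$ differs between the two datasets by at most $\lambda^{-1}\ln\frac{1+\lambda}{1-\lambda}\le3$, or by at most $2$ if $\lambda=0$. Hence $\varphi_{\cD'}(u)\le\varphi_\cD(u)+20a+3$. The claim follows by symmetry.
\end{proof}

Write $h^c=v^c-\bs$. The data enter the analysis only through
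\[
\Gamma=\max_c\big(\|h^c\|^2-a^2k(c)\big)_+ .
\]
By (P1),
\begin{equation}\label{eq:kraft}
\sum_ce^{-4k(c)}\le\sum_{k\ge1}(16e^{-4})^k<\tfrac12 .
\end{equation}

\begin{lemma}[Error of the candidates]\label{lem:gamma}
If $\cF$ is an $(r,K)$-fit for $s$ under $P$ and $\cD\sim P^n$, then $\E\Gamma\le4r+6K$.
\end{lemma}
\begin{proof}
For a fixed set $B$ of size $m$, let $\hat s=\cF(\cD_B)$ and $V_B=\sum_{i\notin B}(\hat s(w_i)-s(w_i))^2$. Given $\cD_B$, the summands are independent and lie in $[0,4]$. Since $e^y\le1+2y$ on $[0,1]$ and $K\geq 1$,
\[
\E e^{V_B/(4K)}\le\E\exp\Big(\frac{n\|\hat s-s\|_{L^2(P)}^2}{2K}\Big)\le2e^{r/(2K)} .
\]
The last step holds because $n\|\hat s-s\|^2_{L^2(P)}$ is stochastically dominated by $r$ plus $K$ times a standard exponential variable.

A non-null candidate has $\|h^c\|^2\le V_{B_1}+V_{B_2}$, so Cauchy--Schwarz gives $\E e^{\|h^c\|^2/(8K)}\le2e^{r/(2K)}$. The null candidate does not contribute to $\Gamma$, because $\|\bs\|^2\le n\le a^2(m+1)$. As $a^2/(8K)\ge4$, inequality \eqref{eq:kraft} gives
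\[
\E e^{\Gamma/(8K)}\le1+2e^{r/(2K)}\sum_ce^{-4k(c)}\le2e^{r/(2K)} .
\]
By Jensen's inequality, $\E\Gamma\le4r+8K\ln2$.
\end{proof}

Now fix $\cD$. Let $Q^\circ$ be the product of the densities $q_{s(w_i)}$, and let $G(u)=\varphi_\cD(u)-\ell(u,\bs)$.

\begin{lemma}[Gradient bound]\label{lem:grad}
The function $G$ is Lipschitz. There is a bounded function $\Lambda\ge0$ with $\E_{Q^\circ}e^\Lambda\le2$ such that, for almost every $u$,
\[
\|\nabla G(u)\|^2\le16\big(201\,\Gamma+40a^2\Lambda(u)+380a^2\big).
\]
\end{lemma}
\begin{proof}
Write $s_i=s(w_i)$ and $G_c(u)=\ell(u,v^c)-\ell(u,\bs)$, so that
\[
G(u)=\min_J\ \max_{c\,:\,B(c)\cap J=\emptyset}\big\{G_c(u)-10a\,k(c)+20a|J|\big\}.
\]
This is a finite minimum of finite maxima of smooth functions on the cube, so it is Lipschitz.

\emph{Step 1: a bound for all candidates.} Under $Q^\circ$, the variable $G_c$ is a sum of independent terms, the $i$th of absolute value at most $2|h^c_i|$. For $\lambda>0$, its mean is $-\lambda^{-1}\sum_i\KL(q_{s_i}\|q_{v^c_i})$, and
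\[
\KL(q_{s_i}\|q_{v_i^c})\le\int_{-1}^1\frac{(q_{s_i}(u)-q_{v_i^c}(u))^2}{q_{v_i^c}(u)}\,du\le\lambda^2(h_i^c)^2 .
\]
For $\lambda=0$ the mean is zero. In both cases $|\E_{Q^\circ}G_c|\le\lambda\|h^c\|^2\le\|h^c\|^2/a$. Define
\[
\Lambda(u)=\max_c\Big(\frac{(G_c(u)-\E_{Q^\circ}G_c)^2}{16\|h^c\|^2}-4k(c)\Big)_+ .
\]
By \eqref{eq:subg} and \eqref{eq:kraft}, $\E_{Q^\circ}e^\Lambda\le1+\sqrt2/2\le2$. For every $u$ and $c$,
\[
|G_c(u)|\le\frac{\|h^c\|^2}{a}+4\|h^c\|\sqrt{\Lambda(u)+4k(c)}\le\frac{5\|h^c\|^2}{a}+a\big(\Lambda(u)+4k(c)\big).
\]
Put $\Theta=5\Gamma/a^2+\Lambda(u)$. Since $\|h^c\|^2\le\Gamma+a^2k(c)$, we obtain
\begin{equation}\label{eq:uniform}
|G_c(u)|\le a\big(\Theta+9k(c)\big)\qquad\text{for all }c.
\end{equation}

\emph{Step 2: the chosen candidate has a low level.} Fix $u$. Let $J$ attain the minimum and let $c$ attain the maximum for this $J$. Comparing $J$ with the empty set and using \eqref{eq:uniform} gives $G(u)\le a\Theta$. Comparing $c$ with the candidate provided by (P2) gives
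\begin{equation}\label{eq:lower}
G_c(u)-10a\,k(c)\ge-a\Theta-19a(|J|+1).
\end{equation}
Adding $20a|J|$ to \eqref{eq:lower} shows that $G(u)\ge a(|J|-\Theta-19)$. Hence $|J|\le2\Theta+19$. By \eqref{eq:uniform}, the left side of \eqref{eq:lower} is at most $a\Theta-a\,k(c)$. Therefore
\[
k(c)\le2\Theta+19(|J|+1)\le40\Theta+380,
\]
and so
\begin{equation}\label{eq:chosen}
\|h^c\|^2\le\Gamma+a^2k(c)\le201\,\Gamma+40a^2\Lambda(u)+380a^2 .
\end{equation}

\emph{Step 3: the gradient.} On the set where a given pair $(J,c)$ is optimal, $G-G_c$ is constant. Thus $\nabla G=\nabla G_c$ almost everywhere on that set. Finitely many such sets cover the cube, and
\[
\Big|\frac{\partial G_c}{\partial u_i}\Big|=\frac{|h_i^c|}{(1+\lambda u_iv_i^c)(1+\lambda u_is_i)}\le4|h_i^c| .
\]
Together with \eqref{eq:chosen}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:em} and~\ref{lem:sens}, the algorithm is $46a\lambda$-DP, and $46a\lambda\le\eps$.

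Fix $\cD$ and let $Q$ be the law of $U$. Its density with respect to $Q^\circ$ is proportional to $e^{\lambda G}$. Let $\kappa=\KL(Q\|Q^\circ)$, which is finite since $G$ is bounded. By \eqref{eq:dv}, $\E_Q\Lambda\le\kappa+\ln2$. Lemmas~\ref{lem:transport} and~\ref{lem:grad} give
\[
\kappa\le32\lambda^2\big(201\,\Gamma+40a^2(\kappa+\ln2)+380a^2\big).
\]
The coefficient of $\kappa$ on the right is $1280\lambda^2a^2\le1280/3600<1/2$. Hence $\kappa\le64\lambda^2(201\,\Gamma+408a^2)$, and Lemma~\ref{lem:transport} yields $W_2^2(Q,Q^\circ)\le C\lambda^2(\Gamma+K)$.

Take an optimal coupling of $Q$ and $Q^\circ$, chosen measurably in $\cD$. Since $R-R^\circ=3(U-U^\circ)/\lambda$,
\[
\E\big[\|R-R^\circ\|^2\mid\cD\big]\le C(\Gamma+K).
\]
Lemma~\ref{lem:gamma} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:class}}

By Theorem~\ref{thm:main}, it suffices to give an $(r,K)$-fit with $r\le C(n\gamma^2+H+1)$ and $K\le C$. We use the known method of selecting from an empirical cover (see, e.g.,~\cite{RST17}). Let $m'=\lfloor m/2\rfloor\ge n/16$. Choose $\cH_0\subseteq\cH$ of size at most $e^H$ that is a $2\gamma$-cover on the first $m'$ covariates. Let $\hat f$ minimize the squared loss over $\cH_0$ on the next $m'$ records. Norms in this proof are in $L^2(P)$.

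Fix $t>0$ and put $\alpha=8(H+t+1)/m'$. Let $\mathcal E$ be the event that some $g\in\cH$ is within $2\gamma$ of $f$ on the first $m'$ covariates, although $\Pr[|g(Z)-f(Z)|>4\gamma]>\alpha$. Draw $m'$ fresh covariates. Given $\mathcal E$, with probability at least $1/2$, at least $\alpha m'/2$ of them have $|g-f|>4\gamma$, by Chebyshev's inequality and $\alpha m'\ge8$. In that case, some element of a $\gamma$-cover on all $2m'$ points differs from $f$ by more than $3\gamma$ at $\alpha m'/2$ or more points, all of them fresh. Swapping each original point with a fresh one at random shows that
\[
\Pr[\mathcal E]\le2e^H2^{-\alpha m'/2}\le e^{-t}/2 .
\]
Outside $\mathcal E$, some $g_0\in\cH_0$ has $\|g_0-f\|^2\le16\gamma^2+4\alpha$.

For $g\in\cH_0$, the excess loss $(X-g(Z))^2-(X-f(Z))^2$ is bounded by $4$ in absolute value. It has mean $\|g-f\|^2$ and second moment at most $16\|g-f\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}/2$, its empirical mean is within $\|g-f\|^2/2+C\alpha$ of its mean for all $g\in\cH_0$. On both events,
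\[
\|\hat f-f\|^2\le3\|g_0-f\|^2+C\alpha\le C\Big(\gamma^2+\frac{H+1+t}{n}\Big),
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

For $\theta\in\{\pm1\}^{n^2}$, define $P_\theta$ as follows. The covariate $Z$ consists of a uniform index $j\in[n^2]$ and an independent tag, which equals $\theta$ with probability $1/K$ and is empty otherwise. Given $Z$, the response $X\in\{\pm1\}$ has mean $\theta_j/2$.

Consider the procedure that reads $\theta$ from a tag if there is one, and otherwise uses $\hat f=0$. Its squared error is $0$, except with probability at most $e^{-m/K}\le e^{-n/(16K)}$, when it is $1/16$. So it is a $(0,K)$-fit.

Let $R$ be a release as in the theorem, let $M=\max_\theta\E_\theta\|R\|^2$, and let $j_i$ be the index of record $i$.

\paragraph{Dependence on $\eps$.} Fix $\theta$ and let $\eta_i=x_i-\theta_{j_i}/2=2s(w_i)$. Since $\E\eta_i^2=3/4$, the bound on the squared bias gives
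\[
\E\ip R\eta\ge\frac{3n}8-\sqrt{\frac n{200}\cdot\frac{3n}4}\ge\frac n4 .
\]
Condition on all covariates and on all responses other than $x_i$. By privacy, further conditioning on $R$ changes the probability of each value of $x_i$ by a factor between $e^{-\eps}$ and $e^{\eps}$. Therefore $|\E[\eta_i\mid R]|\le(e^\eps-1)\E|\eta_i|\le2\eps$. It follows that $n/4\le2\eps\sqrt{nM}$, that is, $M\ge n/(64\eps^2)$.

\paragraph{Dependence on $K$.} Let $\theta$ be uniform, and condition on the event that the $j_i$ are distinct. This event is independent of $\theta$ and has probability at least $1/2$. Let $Q$ be the resulting law of $(\theta,\cD,R)$. Under $Q$, the squared bias is at most $n/100$, and $\E_Q\|R\|^2\le2M$.

Now put $\eta_i=\theta_{j_i}-x_i/2$. Given the indices and the responses, these variables are independent and centered. Direct calculation gives $\E_Q\eta_i^2=3/4$ and $\E_Q[s(w_i)\eta_i]=-3/16$. Hence
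\[
|\E_Q\ip R\eta|\ge\frac{3n}{16}-\sqrt{\frac n{100}\cdot\frac{3n}4}\ge\frac n{10}.
\]
Define $Q_0$ like $Q$, except that $R$ is computed after all tags are erased. Erasing one tag changes output probabilities by a factor of at most $e^\eps$, so $\KL(Q\|Q_0)\le\eps n/K$. Lemma~\ref{lem:decouple} applies with $e=R$ and gives
\[
\frac{n^2}{100}\le2M\Big(\frac{4\eps n}{K}+2\Big)\le\frac{12Mn}{K}.
\]
Thus $M\ge nK/1200$. \qed

\section{Proofs of Section~\ref{sec:sens}}\label{app:sens}

\subsection{Proof of Theorem~\ref{thm:l2}}

For $\lambda=0$, the measure $Q^\circ$ is uniform on $[-1,1]^n$. The functions $\sqrt3u_i$ are centered and orthonormal, so Bessel's inequality gives $\|3\E[uF(u)]\|^2\le3\Var(F)$ for every bounded $F$.

Taking $F=\varphi_\cD-\varphi_{\cD'}$ and using Lemma~\ref{lem:sens} bounds the sensitivity by $23\sqrt3\,a\le240\sqrt K$. Next, $\vartheta(\cD)-\bs=3\E[uG(u)]$. The Poincar\'e inequality on the cube gives $\Var(G)\le(4/\pi^2)\E\|\nabla G\|^2$, and $\E_{Q^\circ}\Lambda\le\ln2$ by Jensen's inequality. By Lemma~\ref{lem:grad}, $\|\vartheta(\cD)-\bs\|^2\le C(\Gamma+K)$. Now apply Lemma~\ref{lem:gamma}. \qed

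\subsection{Proof of Theorem~\ref{thm:l1}}

\paragraph{Lower bound.} We integrate by parts over a prior, as in fingerprinting arguments~\cite{DSSUV15}. A related obstruction for linear operators on $L_1$ appears in~\cite{FJS88}.

Let $\vartheta$ have $\ell_1$-sensitivity at most $\Delta$ and risk $M$. The fitted values $\hat x_i=x_i-\vartheta_i(\cD)$ have $\ell_1$-sensitivity at most $\Delta+2$. Put $p=\lceil4(\Delta+2)^2\ln n\rceil$. Let $Z$ be uniform on $\{\pm p^{-1/2}\}^p$, let $\beta$ be uniform on the ball of radius $1/2$ in $\R^p$, and let $X\in\{\pm1\}$ have conditional mean $\ip\beta Z$. Write $f_i=\ip\beta{z_i}$. For each $\beta$ we have $\E[\sum_i(\hat x_i-f_i)^2\mid\beta]\le nM$.

The function $\tau(\beta)=(1/4-\|\beta\|^2)/2$ is nonnegative on the ball, vanishes on its boundary, and has gradient $-\beta$. So $\E[\beta F(\beta)]=\E[\tau(\beta)\nabla F(\beta)]$ for smooth $F$. In particular,
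\[
\sigma^2:=\E f_i^2=\E\tau(\beta)=\frac1{4(p+2)}.
\]

Let $\E'$ denote expectation over the responses, given $\beta$ and the covariates. Then $\E'\hat x_i$ is multilinear in $f_1,\dots,f_n$, and its derivative in $f_j$ is
\[
D_{ij}=\tfrac12\,\E'\big[\hat x_i|_{x_j=1}-\hat x_i|_{x_j=-1}\big].
\]
The sensitivity bound gives $\sum_i|D_{ij}|\le(\Delta+2)/2$ for every $j$. Integration by parts gives
\begin{equation}\label{eq:stein}
\E\sum_i\hat x_if_i=\E\Big[\tau(\beta)\sum_{i,j}D_{ij}\ip{z_i}{z_j}\Big].
\end{equation}

For $i\ne j$, the inner product $\ip{z_i}{z_j}$ is sub-Gaussian with variance proxy $1/p$. Hence
\[
\E\max_{i\ne j}|\ip{z_i}{z_j}|\le2\sqrt{(\ln n)/p}\le\frac1{\Delta+2}.
\]
As $\beta$ is independent of the covariates, the off-diagonal terms contribute at most $n\sigma^2/2$ to \eqref{eq:stein}. On the diagonal, $\|z_j\|=1$ and
\[
D_{jj}=\frac{\E'[(\hat x_j-f_j)(x_j-f_j)]}{1-f_j^2},\qquad |f_j|\le\tfrac12 .
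\]
By Cauchy--Schwarz, $\E[\sum_jD_{jj}\mid\beta]\le n\sqrt{4M/3}$. Combining these bounds,
\[
n\sigma^2=\E\sum_i\hat x_if_i-\E\sum_i(\hat x_i-f_i)f_i\le\frac{n\sigma^2}2+n\sigma^2\sqrt{4M/3}+n\sigma\sqrt M .
\]
Since $\sigma\sqrt{4/3}\le1$, this gives $1/2\le2\sqrt M/\sigma$. Therefore $M\ge\sigma^2/16=1/(64(p+2))$, which implies the stated bound.

\paragraph{Upper bound.} We partition the covariates by random hyperplanes~\cite{Cha02}. By appending one coordinate, we may assume that $\|z\|=1$. Let $k=\lceil\frac12\log_2n\rceil$, and let $g_1,\dots,g_k$ be independent isonormal Gaussian processes on the feature space. Group the records by the signs of $g_1(z),\dots,g_k(z)$, and subtract from each $x_i$ the mean of its group.

Replacing a record changes its own residual by at most $4$. In each of the two groups involved, the other residuals change by at most $2$ in total. So the $\ell_1$-sensitivity is at most $8$.

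The function
\[
\tilde f(z)=\frac{\sqrt{\pi/2}}{k}\sum_{l=1}^kg_l(\beta)\,\mathrm{sign}(g_l(z))
\]
is constant on groups. For each $z$, it has mean $\ip\beta z$ and variance at most $\pi/(2k)$. Taking group means is an orthogonal projection of rank at most $2^k$, and the responses have conditional variance at most $1$. So the risk is at most $\pi/(2k)+2^k/n\le C/\ln n$. Averaging the residuals over $g_1,\dots,g_k$ makes the map deterministic, and increases neither its sensitivity nor its risk. \qed

\section{Proofs of Section~\ref{sec:ci}}\label{app:ci}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Let $U=\lambda R^X/3$ and $V=\lambda R^Y/3$, so that $T=3\ip UV/\sqrt n$. Use the couplings of Theorem~\ref{thm:main}, independently given the data, to write $U=U^\circ+e$ and $V=V^\circ+e'$ with
\[
\E\|e\|^2\le C\lambda^2nA_X,\qquad\E\|e'\|^2\le C\lambda^2nA_Y .
\]
The conditional law of $(U^\circ,e)$ depends only on $(x_i,z_i)_{i\le n}$, and that of $(V^\circ,e')$ only on $(y_i,z_i)_{i\le n}$. We have
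\[
T=\frac3{\sqrt n}\Big(\ip{U^\circ}{V^\circ}+\ip e{V^\circ}+\ip{U^\circ}{e'}+\ip e{e'}\Big).
\]

\emph{First term.} The variables $3U_i^\circ V_i^\circ$ are i.i.d.\ and bounded by $3$. Given the data, $U_i^\circ$ and $V_i^\circ$ are independent, with means $\lambda\chi_i/6$ and $\lambda\xi_i/6$ and second moments $1/3$. So $3U_i^\circ V_i^\circ$ has mean $\mu$ and variance $1-\mu^2\ge1/2$. By the Berry--Esseen bound in $W_1$~\cite{CGS11}, the first term minus $\sqrt n\mu$ is within $C/\sqrt n$ of $\cN(0,1-\mu^2)$. This law is within $\mu^2$ of $\cN(0,1)$.

\emph{Last term.} By Cauchy--Schwarz, $\E|\ip e{e'}|\le C\lambda^2n\sqrt{A_XA_Y}$.

\emph{Cross terms.} Let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. Given the data and $e$, the vector $V^\circ-\lambda\boldsymbol\xi/6$ has independent centered coordinates of variance at most $1$. Hence
\[
\E|\ip e{V^\circ}|\le(\E\|e\|^2)^{1/2}+\tfrac\lambda6\,\E|\ip e{\boldsymbol\xi}| .
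\]
Let $Q$ be the joint law of the data and $e$. Let $Q_0$ be obtained from $Q$ by redrawing each $y_i$ independently from the law of $Y$ given $Z=z_i$. Then $\KL(Q\|Q_0)=nI$, and Lemma~\ref{lem:decouple} applies with $\eta=\boldsymbol\xi$. We also have $\|\boldsymbol\xi\|^2\le4n$. Together these give
\[
\E|\ip e{\boldsymbol\xi}|\le(\E\|e\|^2)^{1/2}\big(4n\min(I,1)+2\big)^{1/2}.
\]
Therefore
\[
\frac{\E|\ip e{V^\circ}|}{\sqrt n}\le C\lambda\sqrt{A_X}\,\big(1+\lambda\sqrt{n\min(I,1)}\big).
\]
The other cross term is symmetric. Adding the four bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Since $A_X,A_Y\ge1/n$, the hypothesis implies that $A_X+A_Y\to0$ uniformly. Under the null, $\mu=I=0$, so the bound of Theorem~\ref{thm:ci} tends to zero uniformly. Convergence to $\cN(0,1)$ in $W_1$ implies uniform convergence of the distribution functions, which proves Item 1.

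In Item 2 and in the first case of Item 3, we have $\sqrt n|\mu|\to\infty$, and the bound is $O(1)+o(\sqrt n|\mu|)$. By Markov's inequality, $|T|\to\infty$ in probability, uniformly in Item 2. In the second case of Item 3, we have $\mu\to0$ and $\lambda^2\sqrt{nI}=O(\sqrt n|\mu|)=O(1)$, so the bound tends to zero.
\end{proof}

\end{document}
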